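\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Asynchronous Renaming with $(2+\varepsilon)k$ Names in $\cO(\log N)$ Steps\\
and with $2k-1$ Names in $\cO(\log N+\log^2 k)$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic wait-free one-time renaming of $k$ processes that have original names in $[N]$ and share read-write registers.
For known $k$ and $N\ge 2k$, and any fixed $\varepsilon>0$, we give an algorithm that assigns names from a range of size at most $(2+\varepsilon)k$ in $\cO(\log N)$ local steps, using $\cO(k\log\frac Nk)$ registers of $\cO(\log^2k)$ bits.
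The best earlier bound for a range linear in $k$, due to Chlebus and Kowalski, was $\cO(\log k(\log N+\log k\log^*\frac Nk))$ steps.
We prove that $\lfloor\lg k\rfloor$ steps are necessary whenever the new range is smaller than the original one, so our step bound is then optimal for $N$ polynomial in~$k$.
We also attain the range $2k-1$ in $\cO(\log N+\log^2k)$ local steps, for known $N$ and unknown $k$, using large registers that store vectors of numbers.
Earlier step bounds for this range were at least linear in~$k$.
If neither $k$ nor $N$ is known, the same method gives $2k-1$ names in $\cO(k)$ steps.
The algorithms rely on graphs whose existence is shown by the probabilistic method.
\end{abstract}

\section{Introduction}

We consider $n$ asynchronous processes that may crash and that communicate through shared read-write registers.
In the Renaming problem, $k\le n$ of them start with distinct \emph{original names} from $[N]=\{1,\ldots,N\}$ and have to select distinct \emph{new names} from a smaller range $[M]$.
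Each process selects once.
An algorithm is judged by the range~$M$, the number~$r$ of registers, and its \emph{local steps}, which is the largest number of reads and writes that one process performs.
All our algorithms are deterministic and wait-free.

We follow the terminology of Chlebus and Kowalski~\cite{CK}.
A parameter is \emph{known} if it may appear in the code, and $n$ is always known.
In $(k,N)$-renaming both $k$ and $N$ are known, in $N$-renaming only $N$ is, and in \emph{adaptive} renaming neither is.
The main theorem of~\cite{CK} gives $(k,N)$-renaming with $M=2^{15}k$ and $r=\cO(k\log\frac Nk)$ in
\[
\cO\Bigl(\log k\,\Bigl(\log N+\log k\log^*\frac Nk\Bigr)\Bigr)
\]
local steps.
It leaves two questions.
One is how many steps a range linear in $k$ really requires.
The other is whether polylogarithmic time is compatible with the range $2k-1$, which cannot be reduced when $k$ is a prime power and $N$ is large~\cite{HS,CR10}.

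\paragraph{Contributions of this paper.}

For each fixed $\varepsilon>0$ and $N\ge 2k$, we give a $(k,N)$-renaming algorithm with $M\le(2+\varepsilon)k$ that takes $\cO(\log N)$ local steps and uses $\cO(k\log\frac Nk)$ registers (Theorem~\ref{thm:main}).
This improves the time and the range in the main theorem of~\cite{CK} with the same order of the number of registers.
The registers have $\cO(\log^2k)$ bits, and one-bit registers suffice for $M=\cO(k)$.

We show that $\lfloor\lg k\rfloor$ local steps are necessary whenever $M<N$, whatever the number and size of the registers (Theorem~\ref{thm:lower}).
The step complexity of $(k,N)$-renaming is therefore $\Theta(\log k)$ for $(2+\varepsilon)k\le M<N\le k^{\cO(1)}$.
For $N=k^2$, the bounds in~\cite{CK} were $\Omega(1)$ and $\cO(\log^2k\log^*k)$.

We attain $M=2k-1$ in $\cO(\log N+\log^2k)$ local steps, both for $(k,N)$-renaming and for $N$-renaming (Theorems~\ref{thm:exact} and~\ref{thm:range}).
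To our knowledge, no algorithm with this range was known to take $o(k)$ steps, even for $N=\cO(k)$.
As a consequence, we obtain adaptive renaming with $M=2k-1$ in $\cO(k)$ steps (Corollary~\ref{cor:adaptive}).
These algorithms store whole vectors in single registers, as the model permits.
Table~\ref{tab} compares the results.
Our constant factors are very large and, as in~\cite{CK}, the graphs in the code are not given explicitly.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
known & range in~\cite{CK} & local steps in~\cite{CK} & range here & local steps here\\
\hline
$k,N$ & $2^{15}k$ & $\cO(\log k(\log N+\log k\log^*\frac Nk))$ & $(2+\varepsilon)k$ & $\cO(\log N)$\\
$k,N$ & $2k-1$ & $\cO(k)$ & $2k-1$ & $\cO(\log N+\log^2k)$\\
$N$ & $2^{16}k$ & $\cO(\log^2k(\log N+\log k\log^*N))$ & $2k-1$ & $\cO(\log N+\log^2k)$\\
neither & $8k-\lg k-1$ & $\cO(k)$ & $2k-1$ & $\cO(k)$\\
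\hline
\end{tabular}
\caption{\label{tab}Deterministic wait-free renaming with read-write registers.}
\end{table}

Two ideas lead to these results.
The first is to shorten a name by a few bits at a time, at constant cost per attempt.
Processes that lose an attempt move to a less crowded part of the memory, and move back when they win.
The second is to treat a process as a unit of weight divided between at most two consecutive points in time.
Processes cannot agree on their order of arrival, but they can approximately agree on these weights.
One of the two parts weighs at least $\frac12$, so measuring the weight that precedes it in units of about $\frac12$ yields about $2k$ names.

\paragraph{Related work.}

Renaming originates with Attiya et al.~\cite{ABDPR}.
Borowsky and Gafni~\cite{BG} obtained $2k-1$ names from immediate snapshots.
Moir and Anderson~\cite{MA} obtained $\frac{k(k+1)}2$ names in $\cO(k)$ steps.
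Afek and Merritt~\cite{AM} gave an adaptive algorithm with $2k-1$ names and $\cO(k^2)$ steps.
Attiya and Fouren~\cite{AF} gave an adaptive algorithm with $6k-1$ names and $\cO(k\log k)$ steps, and an algorithm with $2k-1$ names and $\cO(N)$ steps.
The algorithms of~\cite{CK} in Table~\ref{tab} are the closest to ours.
Aspnes~\cite{Aspnes} and Helmi et al.~\cite{HHW} reduced the number of registers at the price of a superlinear range.
Ranges below $2k-1$ are studied in~\cite{CR12,ACHP}.

Alistarh et al.~\cite{AACGG} achieved logarithmic time with sorting networks.
They need either randomization or test-and-set objects, which have no deterministic wait-free implementation from registers.
For unbounded original names, $\Omega(k)$ steps are necessary in our model~\cite{CK,AACGG}.

We borrow several tools.
Renaming through unique neighbors in lossless expanders~\cite{CRVW} is due to~\cite{CK}, and expanders were used earlier for on-line routing~\cite{ALM}.
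Max registers are due to Aspnes et al.~\cite{AAC}.
Our averaging rounds are a variant of known approximate agreement algorithms~\cite{ALS,Schenk}.
Okun~\cite{Okun} applied approximate agreement to renaming in synchronous message passing.
Refreshing a tree node twice is a technique of Afek et al.~\cite{ADT} and Jayanti~\cite{J02}, who used stronger primitives.
Letting readers help to fix a timestamp appears in Wei et al.~\cite{Wei}.
Our lower bound adapts the argument that knowledge grows by a constant factor per round~\cite{ALS,J98}.

\section{Technical Preliminaries}

Registers are atomic, any process may read or write them, and they are initialized to \texttt{null} or to~$0$.
The model does not limit their size, and local computation is free.
The code of a process depends only on its original name and on the known parameters.
We assume $2\le n\le N$ and write $\lg$ for the binary logarithm.
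Different instances of a procedure use different registers, unless we say otherwise.

In each algorithm below, a process finishes after a bounded number of its own steps.
Any execution can thus be extended, without new participants, to one in which all participants finish.
Our correctness proofs consider only such executions.

\paragraph{Max registers.}

A \emph{max register} supports $\texttt{WriteMax}(c)$ and \texttt{ReadMax}.
The latter returns the largest value written so far, or $0$ if there is none.
We use the following result, in the version based on an unbalanced tree.

\begin{lemma}[\cite{AAC}]\label{lem:max}
A max register for values in $\{0,\ldots,m\}$ has a linearizable wait-free implementation from $\cO(m)$ one-bit registers, in which an operation that writes or returns $c$ takes $\cO(\log(c+2))$ steps.
\end{lemma}

\paragraph{Averaging.}

Suppose that some callers hold real vectors, and let $\lambda$ be a linear function of a vector.
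In a \emph{round of averaging}, a caller writes its vector to a register and then reads every register that callers use in this round.
Among the vectors it has read, it selects one with the least and one with the greatest value of~$\lambda$, and adopts their midpoint.
The new vectors are convex combinations of the old ones.

\begin{lemma}\label{lem:avg}
Suppose that the values of $\lambda$ before a round lie in an interval of length $D$, and that those of the vectors written to any one register lie in an interval of length $\frac D2$.
Then the values after the round lie in an interval of length $\frac34D$.
\end{lemma}

\begin{proof}
Let $[a,a+D]$ contain all the values, and let $[b,b+\frac D2]$ contain those for the register that is written first.
Every caller finds this register nonempty.
So the least value it reads is in $[a,b+\frac D2]$ and the greatest is in $[b,a+D]$.
The lengths of these two intervals add up to $\frac32D$.
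\end{proof}

\paragraph{Graphs.}

Let $\Delta=2^9$.
Our bipartite graphs may have parallel edges.

\begin{lemma}\label{lem:expander}
For each $w\ge48$ there is a bipartite graph $G_w$ with inputs $\{0,1\}^w$ of degree $\Delta$ and outputs $\{0,1\}^{w-3}$ of degree $8\Delta$, in which every set $X$ of at most $2^{w-48}$ inputs has at least $(\Delta-2)|X|$ neighbors.
\end{lemma}

\begin{proof}
Match the $\Delta2^w$ edge ends at the inputs with those at the outputs uniformly at random.
Fix $X$ of size $x$, where $1\le x\le2^{w-48}$, and reveal its $\Delta x$ edges one at a time.
Whatever was revealed before, the next edge meets an output already met with probability at most $8\Delta^2x/(\Delta(2^w-x))\le16\Delta x/2^w$.
The probability that this happens at least $2x$ times, for some $X$ of size $x$, is at most
\[
\binom{2^w}{x}\binom{\Delta x}{2x}\Bigl(\frac{16\Delta x}{2^w}\Bigr)^{2x}
\le\Bigl(\frac{64e^3\Delta^4x}{2^w}\Bigr)^x\le2^{-x},
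\]
because $64e^3<2^{11}$.
The sum over all $x$ is less than~$1$.
\end{proof}

We also need a disperser, which we describe as a family of partitions.

\begin{lemma}\label{lem:bins}
Let $m,b,d,\kappa$ be positive integers and $\eta>0$, where $b$ divides $m$, $db\le m$, and $\eta d\kappa\ge2m$.
There are $d$ partitions of $[m]$, each into $b$ \emph{bins} of equal size, such that every set of at least $\kappa$ elements is disjoint from fewer than $\eta db$ of the $db$ bins.
\end{lemma}

\begin{proof}
Choose the partitions independently and uniformly at random, with numbered bins.
A fixed set of at least $\kappa$ elements avoids $g$ specified bins of one partition with probability at most $(1-\frac gb)^\kappa\le e^{-g\kappa/b}$.
So it avoids a specified family of at least $\eta db$ bins with probability at most $e^{-\eta d\kappa}\le e^{-2m}$.
There are at most $2^m2^{db}\le4^m$ choices of the set and the family.
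\end{proof}

\paragraph{Competing for outputs.}

An instance of procedure \textsc{Probe} on $G_w$ has a one-bit flag for each input.
A process that calls $\textsc{Probe}(v)$ sets the flag of input $v$, and then examines the neighbors of $v$ in a fixed order.
For a neighbor $o$, it reads the flags of the inputs other than $v$ that are adjacent to~$o$, and it returns $o$ if none is set.
If no neighbor is returned, the call \emph{fails}.
A call takes $\cO(1)$ steps.
Several processes may call with the same input, and they need not obtain the same outcome.

\begin{lemma}\label{lem:probe}
Calls with different inputs never return the same output.
If the set $X$ of inputs of all calls has at most $2^{w-48}$ elements, then at most $\frac4\Delta|X|$ inputs have a failing call, and at most $3|X|$ different outputs are returned.
\end{lemma}

\begin{proof}
Of two calls with different inputs, the one that sets its flag later sees the other flag at every common neighbor it examines.
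This proves the first statement.

Call an output \emph{shared} if it is adjacent to two different members of~$X$.
By Lemma~\ref{lem:expander}, the number of edges leaving $X$ exceeds the number of neighbors of $X$ by at most $2|X|$.
A shared output that receives $j\ge2$ of these edges contributes $j-1\ge\frac j2$ to the excess.
Hence there are at most $2|X|$ shared outputs, and they receive at most $4|X|$ edges from~$X$.
A call never passes over a neighbor that is not shared.
So an input with a failing call sends all its $\Delta$ edges to shared outputs, and a returned output is either shared or is the first unshared neighbor of a member of~$X$.
\end{proof}

\section{Selection from a Linear Range}

We first reduce the range from $N$ to $\cO(k)$, and then from $\cO(k)$ to $(2+\varepsilon)k$.

\paragraph{Shortening names in lanes.}

Algorithm \textsc{Lane-Rename}$(k,N)$, for $k\le N$, is given in Figure~\ref{fig:lane}.
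Let $K=\lceil\lg k\rceil$ and $L=\lceil\lg N\rceil$.
A process holds a binary string $x$ and is in one of the \emph{lanes} $s=0,\ldots,K$.
We say that it is at \emph{station} $(s,|x|)$.
In lane $s$, the first $w_s=K+48-s$ bits of $x$ are its \emph{head}.
Each station has its own instance of \textsc{Probe} on $G_{w_s}$.

\begin{figure}[ht]
\hrule\medskip
\textsf{algorithm} \textsc{Lane-Rename}$(k,N)$
\medskip\hrule\medskip
\begin{enumerate}[nosep]
\item $x\leftarrow$ the original name minus $1$, written with $L$ bits; $s\leftarrow0$
\item \texttt{while} $|x|\ge w_s$ \texttt{do}
\begin{enumerate}[nosep]
\item write $x=vy$ with $|v|=w_s$, and call $\textsc{Probe}(v)$ at station $(s,|x|)$
\item \texttt{case} output $o$ and $s=0$: \ $x\leftarrow1oy$
\item[] \texttt{case} output $o$ and $s>0$: \ $x\leftarrow0oy$; $s\leftarrow s-1$
\item[] \texttt{case} failure and $s<K$: \ $x\leftarrow1x$; $s\leftarrow s+1$
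\item[] \texttt{case} failure and $s=K$: \ \texttt{abort}
\end{enumerate}
\item \texttt{return} the number of $(s,x)$ in a fixed list of all pairs with $0\le s\le K$ and $|x|<w_s$
\end{enumerate}
\medskip\hrule
\caption{\label{fig:lane}Pseudocode of the first reduction. Juxtaposition denotes concatenation of strings.}
\end{figure}

\begin{lemma}\label{lem:lane}
For any number of callers with distinct names in $[N]$, algorithm \textsc{Lane-Rename}$(k,N)$ returns distinct names in $[2^{50}k]$ to those that do not abort.
It takes $\cO(\log N)$ local steps and uses $\cO(k\log\frac{2N}k)$ one-bit registers.
If there are at most $k$ callers, then none aborts.
\end{lemma}

\begin{proof}
Give station $(s,\ell)$ the potential $2\ell-3s$.
A success shortens the string by two bits and a failure lengthens it by one, so every move decreases the potential by at least~$1$.
The potential starts at $2L$ and is never below $-3K$.
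Hence a process makes $\cO(L+K)=\cO(\log N)$ calls of \textsc{Probe}.
A station at which a call is made satisfies $w_s\le\ell\le L+\frac32s$.
The number of flags is therefore at most
\[
\sum_{s=0}^K(L-K+3s)\,2^{K+48-s}=\cO\Bigl(k\log\frac{2N}k\Bigr).
\]
The number of possible new names is less than $\sum_s2^{w_s}<2^{K+49}<2^{50}k$.

We show, by induction on decreasing potential, that the processes visiting a station hold different strings there.
This is true at the initial station, which cannot be entered again.
At any other station $(s,\ell)$, the first bit of a string determines the preceding move.
Bit $0$ means a success at $(s+1,\ell+2)$.
Bit $1$ means a failure at $(s-1,\ell-1)$ if $s>0$, and a success at $(0,\ell+2)$ if $s=0$.
Two processes with equal strings thus come from the same station by the same kind of move.
After a failure, their previous strings were clearly equal.
After a success, they have the same $o$ and $y$, so their previous strings were equal by Lemma~\ref{lem:probe}.
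Both cases contradict the inductive hypothesis.
It follows that the new names are distinct.

Now let there be at most $k$ callers.
We claim that at most $k\,64^{-s}$ different heads are probed at any station in lane~$s$.
This number is at most $2^{w_s-48}$, so Lemma~\ref{lem:probe} applies to every station for which the claim holds.
The claim is clear for $s=0$.
For $s>0$ we again use induction on decreasing potential.
After a failure at $(s-1,\ell-1)$, the new head is determined by the old one, so failures contribute at most $\frac4\Delta k\,64^{-(s-1)}$ heads.
After a success at $(s+1,\ell+2)$, the string $0o$ has $w_s-3$ bits, so the new head is determined by $o$ and three more bits.
Successes thus contribute at most $8\cdot3k\,64^{-(s+1)}$ heads.
The total is at most $(\frac12+\frac38)k\,64^{-s}$, which proves the claim.
At a station in lane $K$, the number of heads with a failing call is then at most $\frac4\Delta k\,64^{-K}<1$.
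\end{proof}

\paragraph{Distributing weight among bins.}

The second reduction is algorithm \textsc{Bin-Rename}.
Its at most $k$ participants have distinct names in $[2^{50}k]$, and we identify them with these names.
Fix $0<\varepsilon\le1$.
Constants may now depend on~$\varepsilon$, and we assume that $k$ exceeds a suitable constant.

Choose an integer $B\ge5$ such that $\theta=\frac12-\frac2B$ satisfies
\begin{equation}\label{eq:B}
\frac{B+1}{B^2}\Bigl(\frac{B+2}\theta+1\Bigr)\le2+\frac\varepsilon3 .
\end{equation}
This is possible because the left side tends to $2$ as $B$ grows.
Let
\[
\eta=\frac1{B+1},\qquad
\kappa=\Bigl\lfloor\frac{\varepsilon k}{3\cdot2^{50}}\Bigr\rfloor,\qquad
b=\Bigl\lceil\frac{(B+1)k}{B^2d}\Bigr\rceil,
\]
where $d$ is a constant large enough that $\eta d\kappa\ge2^{52}k$.
Let $m\le2^{51}k$ be the least multiple of $b$ that is at least $2^{50}k$.
Lemma~\ref{lem:bins} provides partitions $\Pi_1,\ldots,\Pi_d$ of $[m]$ into bins of size $\beta=m/b=\cO(1)$.

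We first describe a computation that the processes will approximate.
Suppose that each participant $p$ has a real \emph{timestamp} $t_p$.
A \emph{token} is a pair $(\tau,p)$ of an integer and a participant, and tokens are ordered lexicographically.
For $i=1,\ldots,d$, define \emph{weights} $a_i$ and \emph{offsets} $z_i$ by
\begin{equation}\label{eq:weights}
\begin{aligned}
a_1(\tau,p)&=\max\{0,\,1-|t_p-\tau|\},\\
z_i(\tau,p)&=\sum\bigl\{a_i(\tau',q):\ (\tau',q)<(\tau,p),\ q\text{ is in the bin of $p$ in }\Pi_i\bigr\},\\
a_{i+1}(\tau,p)&=a_i(\tau,p)\cdot\min\bigl\{1,\,\max\{0,\,z_i(\tau,p)-B\}\bigr\}.
\end{aligned}
\end{equation}
Each participant starts with total weight $1$, placed on at most two tokens.
A bin retains roughly the first $B$ units of weight it receives and passes the rest to the next partition.
A bin of $\Pi_i$ is \emph{full} if $z_i(\tau,p)>B$ for some token with $p$ in this bin.

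\begin{lemma}\label{lem:full}
At most $k/B$ bins are full.
\end{lemma}

\begin{proof}
In a full bin of $\Pi_i$, the tokens with offset at most $B$ have total weight $a_i$ at least~$B$, and they all have $a_{i+1}=0$.
Weights never increase, and their initial sum is at most~$k$.
\end{proof}

Let $U_p$ consist of the names that can be reached from $p$ in at most $d$ moves, each between two names that share a bin.
Then $|U_p|=\cO(1)$, and $q\in U_p$ if and only if $p\in U_q$.
The offsets of $(\tau,p)$ depend only on the initial weights of the tokens $(\tau',q)$ with $\tau'\le\tau$ and $q\in U_p$.

The algorithm is given in Figure~\ref{fig:bin}.
It uses a flag $F[q]$ for each name and a max register $C$.
Each participant raises $C$ by at most~$1$, so $C\le k$.
A call of $\textsc{Time}(q)$ reads $C$ and then performs rounds of averaging on the number it has read, with the other callers of $\textsc{Time}(q)$.
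Each possible caller $p\in U_q$ has one register for this purpose, to which it appends its value in each round.
The callers perform the same number $\cO(\log k)$ of rounds, chosen by Lemma~\ref{lem:avg} so that their results differ by at most
\[
\delta=\frac1{B(1+4\beta)^d}.
\]
We define $t_p$ to be the result that $p$ itself obtains from $\textsc{Time}(p)$.
Each bin owns $\lfloor(B+2)/\theta\rfloor+1$ new names, numbered from~$0$, and step~\ref{step:left} uses a separate range.

\begin{figure}[ht]
\hrule\medskip
\textsf{algorithm} \textsc{Bin-Rename}
\medskip\hrule\medskip
\begin{enumerate}[nosep]
\item $F[p]\leftarrow1$; $t_p\leftarrow\textsc{Time}(p)$; $\tau_p\leftarrow$ an integer nearest to $t_p$; $C.\texttt{WriteMax}(\tau_p+1)$
\item \texttt{for} $q\in U_p\setminus\{p\}$ \texttt{do} \texttt{if} $F[q]=1$ \texttt{then} obtain an estimate of $t_q$ from $\textsc{Time}(q)$
\item compute the offsets $\hat z_1,\ldots,\hat z_d$ of $(\tau_p,p)$ by~\eqref{eq:weights}, using $t_p$ and these estimates, and treating all other names as absent
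\item\label{step:take} \texttt{if} $\hat z_i\le B+2$ for some $i$ \texttt{then} take the least such $i$ and \texttt{return} name number $\lfloor\hat z_i/\theta\rfloor$ of the bin of $p$ in $\Pi_i$
\item\label{step:left} \texttt{else} obtain a name from \textsc{Lane-Rename}$(\kappa,m)$
\end{enumerate}
\medskip\hrule
\caption{\label{fig:bin}Pseudocode of the second reduction, for a process $p$.}
\end{figure}

\begin{lemma}\label{lem:estimate}
The offsets computed by $p$ satisfy $|\hat z_i-z_i(\tau_p,p)|\le\frac1B$ for $1\le i\le d$.
\end{lemma}

\begin{proof}
Delete all tokens except the $(\tau,q)$ with $\tau\le\tau_p$ and $q\in U_p$, both from the exact computation and from that of~$p$.
This does not change the offsets in question.
If $p$ has an estimate of $t_q$, then the initial weights of the tokens of $q$ in the two computations differ by at most~$\delta$.
If $p$ read $F[q]=0$ and $q$ participates, then every call of $\textsc{Time}(q)$ reads $C$ after $p$ has written $\tau_p+1$.
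Then $t_q\ge\tau_p+1$, and the remaining tokens of $q$ have weight $0$, as $p$ assumes.

Each name has at most four tokens of positive weight in at least one of the two computations.
So if the weights $a_i$ differ by at most $\xi$, then the offsets $z_i$ differ by at most $4\beta\xi$ and the weights $a_{i+1}$ by at most $(1+4\beta)\xi$.
All the differences are thus at most $(1+4\beta)^d\delta=\frac1B$.
\end{proof}

\paragraph{Renaming when both $k$ and $N$ are known.}

We run \textsc{Lane-Rename}$(k,N)$ and then \textsc{Bin-Rename} on the resulting names.

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$ and all $N\ge2k$, there is a wait-free $(k,N)$-renaming algorithm with $M\le(2+\varepsilon)k$ that takes $\cO(\log N)$ local steps and uses $\cO(k\log\frac Nk)$ registers of $\cO(\log^2k)$ bits.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$.
If $k$ is below the constant required by \textsc{Bin-Rename}, we replace that algorithm by the $(2k-1)$-renaming of~\cite{AF}, which then has constant cost.

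Suppose that $p$ returns a name from a bin of $\Pi_i$ in step~\ref{step:take}.
For $j<i$ we have $z_j(\tau_p,p)>B+1$ by Lemma~\ref{lem:estimate}.
Therefore $a_i(\tau_p,p)=a_1(\tau_p,p)\ge\frac12$.
If two processes return names from the same bin, then the offsets of their tokens differ by at least $\frac12$, and their computed offsets differ by at least $\frac12-\frac2B=\theta$.
So their names are different.

Let $S$ be the set of processes that reach step~\ref{step:left}.
Every bin that meets $S$ is full, by Lemma~\ref{lem:estimate}.
By Lemma~\ref{lem:full}, at most $k/B\le\frac B{B+1}db$ bins are full, so at least $\eta db$ bins are disjoint from~$S$.
Lemma~\ref{lem:bins} gives $|S|<\kappa$.
By Lemma~\ref{lem:lane}, the members of $S$ obtain distinct names from a range of size $2^{50}\kappa\le\frac\varepsilon3k$.
By~\eqref{eq:B}, the bins own at most $(2+\frac\varepsilon3)k+\cO(1)$ names.
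The total is at most $(2+\varepsilon)k$ for large~$k$.

In \textsc{Bin-Rename}, a process makes $\cO(1)$ calls of $\cO(\log k)$ steps each.
This algorithm uses $\cO(k)$ registers, each holding at most $\cO(\log k)$ numbers of $\cO(\log k)$ bits.
Adding the costs from Lemma~\ref{lem:lane} completes the proof.
\end{proof}

\section{Selection from a Range of $2k-1$ Names}

We now develop algorithm \textsc{Cut-Rename}$(m)$, where $m\ge2$ is a known power of~$2$.
Its participants have distinct names in $[m]$, with which we identify them.
Let $k$ be their number and $\mu\ge k$ their largest name.
Neither is known.
The algorithm builds an increasing sequence of vectors in $[0,1]^m$, called \emph{cuts}, along which the coordinate of each participant rises to $1$ in at most two jumps.
A process learns only a few approximate sums of coordinates of the cuts near its own jumps.

\paragraph{Announcing and collecting names.}

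We use a binary tree with leaves $1,\ldots,m$ in which leaf $p$ has depth $\cO(\log(p+1))$.
It is obtained by attaching balanced trees on the blocks $[2^j,2^{j+1})\cap[m]$ along a path.
Leaf $p$ is a register that holds a set, initially empty, and is written only by~$p$.
An internal node $u$ has a max register $C_u$ and registers $P_u[0],P_u[1],\ldots$, with $P_u[0]=\emptyset$.

To \emph{read} $u$, a process obtains $c$ from $C_u$ and returns the contents of $P_u[c]$.
To \emph{refresh} $u$, it obtains $c$ from $C_u$, reads both children, writes the union of the two sets to $P_u[c+1]$, and then writes $c+1$ to $C_u$.
In $\texttt{Announce}(A)$, a process adds the set $A$ to its leaf and then refreshes each ancestor twice, from the bottom up.
\texttt{Collect} reads the root.
It can only return names that occur in some call of \texttt{Announce}.

\begin{lemma}\label{lem:collect}
A \texttt{Collect} that starts after $\texttt{Announce}(A)$ has ended returns a superset of~$A$.
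If each process announces $\cO(1)$ times, then both operations take $\cO(\log^2(\mu+1))$ steps, and $\cO(m\log m)$ registers suffice.
\end{lemma}

\begin{proof}
We show that, once the announcer is done with a node, every read of this node that starts later returns a superset of~$A$.
This holds for its leaf.
Suppose that it holds for a child of $u$, and let the first of the two refreshes of $u$ obtain $c$ from $C_u$.
After the second refresh, $C_u\ge c+2$.
A process that writes to $P_u[c']$, for $c'\ge c+2$, has obtained $c'-1>c$ from $C_u$.
This read of $C_u$ is linearized after the first one by the announcer, so that process reads the child afterwards and includes $A$ in what it writes.
This proves the statement for~$u$.

A refresh raises $C_u$ by at most~$1$, so $C_u$ is at most a constant times the number of participants below~$u$.
The bounds follow from Lemma~\ref{lem:max} and the depths of the leaves.
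\end{proof}

\paragraph{Proposing cuts.}

For a vector $x$ and a set $J$, let $x(J)=\sum_{q\in J}x(q)$, and let $\one_J$ be the characteristic vector of~$J$.
Define the increasing sequence
\[
\pi_j=\frac j2+\frac1{2(j+1)},\qquad j\ge0 .
\]
The algorithm is given in Figure~\ref{fig:cut}.
It uses a max register $C$ and registers $R[0],\ldots,R[4m]$.
A vector written to $R[\tau]$ is a \emph{proposal for cut $\tau$}.
Procedure \textsc{Settle} is described later.

\begin{figure}[ht]
\hrule\medskip
\textsf{algorithm} \textsc{Cut-Rename}$(m)$
\medskip\hrule\medskip
\begin{enumerate}[nosep]
\item $\texttt{Announce}(\{p\})$; \texttt{if} $R[0]=\texttt{null}$ \texttt{then} $R[0]\leftarrow\frac12\one_{\{p\}}$
\item\label{step:tick} \texttt{repeat} four times, with $c_0$ denoting the value of $c$ in the first iteration:
\begin{enumerate}[nosep]
\item $c\leftarrow C.\texttt{ReadMax}$; $A\leftarrow\texttt{Collect}$; $\texttt{Announce}(A)$
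\item \texttt{if} $C.\texttt{ReadMax}=c$ \texttt{then} \{$R[c+1]\leftarrow\one_A$; $C.\texttt{WriteMax}(c+1)$\}
\end{enumerate}
\item\label{step:search} by binary search in $R[0],\ldots,R[c_0+2]$, find $f$ such that coordinate $p$ is less than $1$ in a vector read from $R[f-1]$ and equals $1$ in a vector read from $R[f]$
\item\label{step:h} read $R[f+2]$, and let $h\ge0$ be least such that $[1,2^h]$ contains the support of this vector
\item \texttt{for} $\tau=\max\{0,f-2\},\ldots,f+1$ \texttt{do} \{read $x$ from $R[\tau]$; $x_\tau\leftarrow\textsc{Settle}_\tau(x,h)$\}
\item\label{step:jump} choose $\tau$ with $x_\tau(p)-x_{\tau-1}(p)\ge\frac12$; \ $\hat z\leftarrow x_\tau([1,p))+x_{\tau-1}([p,m])$
\item \texttt{return} the least $j\ge1$ with $\hat z\le\pi_j$
\end{enumerate}
\medskip\hrule
\caption{\label{fig:cut}Pseudocode of renaming into the range $[2k-1]$, for a process $p$.}
\end{figure}

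An iteration of step~\ref{step:tick} raises $C$ by at most $1$ and ends with $C>c$.
So $C\le4k$ always, and $C\ge c_0+4$ after this step.
Once $C$ reaches $\tau\ge1$, the registers $R[0],\ldots,R[\tau]$ are nonempty.
Every proposal for cut $c_0+2$ comes from a \texttt{Collect} that starts after $C$ exceeds~$c_0$, and hence after $p$ has announced itself.
Its coordinate $p$ is thus~$1$, while proposals for cut $0$ have coordinates at most~$\frac12$.
The binary search therefore succeeds, even if the registers change while it runs, and $R[f+2]$ is nonempty.

Let $Q_\tau$ be the smallest box with sides parallel to the axes that contains all the proposals for cut $\tau$ in the execution.
Its vectors are supported on participants.

\begin{lemma}\label{lem:separation}
Let $\tau<\tau'$, $x\in Q_\tau$ and $x'\in Q_{\tau'}$.
If $x(q)>0$ then $x'(q)=1$.
In particular, $x\le x'$ in every coordinate.
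\end{lemma}

\begin{proof}
It suffices to prove this for proposals.
If $\tau\ge1$, then the writer of $x$ finished announcing its support before reading $\tau-1$ from~$C$.
The writer of $x'$ started its \texttt{Collect} after reading the larger value $\tau'-1$, so Lemma~\ref{lem:collect} applies.
If $\tau=0$, then the writer of $x$ finished announcing itself before reading \texttt{null} from $R[0]$.
Every \texttt{Collect} starts after $R[0]$ is written, so Lemma~\ref{lem:collect} applies again.
\end{proof}

Let $f_p$ be the index that $p$ finds in step~\ref{step:search}.
Lemma~\ref{lem:separation} implies, for $x\in Q_\tau$, that
\begin{equation}\label{eq:window}
x(p)=0\ \text{ if }\tau\le f_p-2,\qquad x(p)=1\ \text{ if }\tau\ge f_p+1 .
\end{equation}
Let $\sigma_\tau\ge1$ be the least power of $2$ such that all proposals for cut $\tau$ are supported in $[1,\sigma_\tau]$.
By the same lemma, each process $p$ that calls $\textsc{Settle}_\tau(x,h)$ has $\max\{p,\sigma_\tau\}\le2^h<2\mu$.

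\paragraph{Settling a cut.}

A \emph{dyadic interval} is a set $\{a2^i+1,\ldots,(a+1)2^i\}$, for integers $a,i\ge0$.
Let $D_t=(\frac34)^t$ for every integer~$t$.
In $\textsc{Settle}_\tau(x,h)$, process $p$ goes through the dyadic intervals $u$ with $p\in u\subseteq[1,2^h]$ and $|u|\ge2$, from the largest to the smallest.
For the left half $v$ of $u$, and then for the right half, it performs rounds of averaging numbered $t=-3h,\ldots,9h+26$.
These rounds use $\lambda(x)=x(v)$ and act only on the restriction of $x$ to~$u$.
A round has three registers, dedicated to $(\tau,u,v,t)$, and $p$ writes to the one numbered $\lfloor2x(v)/D_t\rfloor\bmod3$.
At the end $p$ returns~$x$.
A call takes $\cO((h+1)^2)$ steps.

\begin{lemma}\label{lem:settle}
For each $\tau$ that has a proposal, there is a vector $y_\tau\in Q_\tau$ with the following properties.
If $\textsc{Settle}_\tau$ returns $x$ to $p$, then $x\in Q_\tau$ and $x(p)=y_\tau(p)$.
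If also $p\le\sigma_\tau$, then
\[
|x(J)-y_\tau(J)|\le\frac1{256\,\sigma_\tau^2}\qquad\text{for }J=[1,p)\text{ and for }J=[p,m].
\]
Moreover, $y_0([m])\ge\frac12-\frac1{256}$.
\end{lemma}

\begin{proof}
Averaging a subset of the coordinates keeps a vector in the box $Q_\tau$.
Write $\sigma=\sigma_\tau=2^H$ and $\delta=2^{-9}\sigma^{-3}$.
Coordinates above $\sigma$ are zero throughout $Q_\tau$, so callers $p>\sigma$ impose no condition.
If there are no other callers, let $y_\tau$ be any proposal.
If $\sigma=1$ and process $1$ is a caller, let $y_\tau$ be its result, which is a convex combination of proposals.
Assume now that neither case occurs.

Call a dyadic interval in $[1,\sigma]$ \emph{visited} if it contains a caller.
For a half $v$ of a visited interval $u$, let $I_v$ be the set of values $x(v)$ that callers hold when they finish with~$u$.
We claim that $I_v$ has diameter at most~$\delta$.
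All the callers in $u$ perform the rounds $t=-3H,\ldots,9H+26$ for~$v$.
They enter the first of them with values in $[0,\sigma]$, and $\sigma\le D_{-3H}$.
If the values before round $t$ have diameter at most $D_t$, then $\lfloor2x(v)/D_t\rfloor$ ranges over at most three consecutive integers, so Lemma~\ref{lem:avg} applies.
After round $9H+26$ the diameter is thus at most $D_{9H+27}\le\delta$.
The later rounds for $u$ only form convex combinations of vectors that have been through that round.
This proves the claim.

Call a half of a visited interval \emph{terminal} if it is unvisited or is a singleton.
The terminal intervals partition $[1,\sigma]$.
On a terminal interval $v$, let $y_\tau$ coincide with the result of some caller in the parent interval of~$v$.
If $v=\{p\}$ for a caller $p$, we take this caller.
Let $y_\tau$ be zero above~$\sigma$.
Then $y_\tau\in Q_\tau$, and each caller $p$ has $x(p)=y_\tau(p)$.

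We show by induction on $|v|$ that
\begin{equation}\label{eq:error}
|y_\tau(v)-a|\le(2|v|-1)\,\delta\qquad\text{for all }a\in I_v .
\end{equation}
If $v$ is terminal then $y_\tau(v)\in I_v$, because the selected caller does not change these coordinates after finishing with the parent.
Otherwise, take a caller that finishes with $v$ holding~$x$.
Its value $x(v)$ lies in the convex hull of $I_v$, so it is within $\delta$ of~$a$.
It is also the sum of an element of $I_{v'}$ and an element of $I_{v''}$, where $v'$ and $v''$ are the halves of~$v$.
By induction it is within $2(|v|-1)\delta$ of $y_\tau(v)$, which gives~\eqref{eq:error}.

For a caller $p\le\sigma$, each of $[1,p)$ and $(p,\sigma]$ is a disjoint union of halves $v$ of intervals containing~$p$, with $p\notin v$.
The result $x$ of $p$ satisfies $x(v)\in I_v$ for each of them.
Summing~\eqref{eq:error} bounds the error by $2\sigma\delta=1/(256\sigma^2)$.
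Finally, a caller that finishes with $[1,\sigma]$ holds a convex combination of proposals, since all the intervals so far contain their supports.
For $\tau=0$ its coordinates sum to $\frac12$.
Applying~\eqref{eq:error} to the two halves of $[1,\sigma]$ gives the last statement.
\end{proof}

\begin{lemma}\label{lem:names}
Algorithm \textsc{Cut-Rename}$(m)$ assigns distinct names in $[2k-1]$ in $\cO(\log^2(\mu+1))$ local steps.
\end{lemma}

\begin{proof}
The step bound follows from Lemmas~\ref{lem:max} and~\ref{lem:collect}, the bound $C\le4k$, and $2^h<2\mu$.

Consider the numbers $x_\tau(p)$ obtained by~$p$.
The first is at most $\frac12$ and the last is $1$, by~\eqref{eq:window} and the form of the proposals for cut~$0$.
By Lemma~\ref{lem:separation}, a positive one is followed by~$1$.
So some two consecutive ones differ by at least~$\frac12$, and step~\ref{step:jump} is well defined.

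For $\tau\ge1$, define the \emph{position}
\[
z(\tau,q)=y_\tau([1,q))+y_{\tau-1}([q,m]),\qquad 1\le q\le m+1 .
\]
We have $z(\tau,q+1)-z(\tau,q)=y_\tau(q)-y_{\tau-1}(q)\ge0$ and $z(\tau,m+1)=z(\tau+1,1)$.
Positions are thus nondecreasing in the lexicographic order, and they lie between $y_0([m])$ and~$k$.
Let $z_p=z(\tau,p)$ for the index $\tau$ chosen by~$p$.
By Lemma~\ref{lem:settle}, $z(\tau,p+1)\ge z_p+\frac12$.
Hence
\begin{equation}\label{eq:spacing}
\tfrac12-\tfrac1{256}\le z_p\le k-\tfrac12,\qquad\text{and}\qquad|z_p-z_q|\ge\tfrac12\ \text{ for }p\ne q .
\end{equation}

Next we compare $z_p$ with the number $\hat z$ computed by~$p$.
Since $y_\tau(p)>0$, we have $p\le\sigma_\tau$, and also $z_p\le y_\tau([m])\le\sigma_\tau$.
If $p\le\sigma_{\tau-1}$ then $z_p\le(p-1)+(\sigma_{\tau-1}-p+1)=\sigma_{\tau-1}$.
If $p>\sigma_{\tau-1}$ then the second terms of $z_p$ and $\hat z$ are both zero.
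In either case Lemma~\ref{lem:settle} gives
\[
|\hat z-z_p|\le\frac1{128\max\{1,z_p\}^2}.
\]
Suppose that $p$ returns~$j$.
If $j\ge5$ then $z_p>\pi_{j-1}-\frac1{128}\ge\frac{j+1}5$.
So $\max\{1,z_p\}\ge\frac{j+1}5$ for every~$j$, and the error is less than $\xi_j=\frac1{4(j+1)^2}$.
It follows that
\[
\pi_{j-1}-\xi_j<z_p<\pi_j+\xi_j ,
\]
where the left inequality for $j=1$ comes from~\eqref{eq:spacing}.
This interval has length
\[
\frac12-\frac1{2j(j+1)}+\frac1{2(j+1)^2}<\frac12 ,
\]
so no other process returns~$j$.
Its left end exceeds $\frac{j-1}2$, and $z_p\le k-\frac12$, so $j\le2k-1$.
\end{proof}

As described, each interval has separate registers for each cut.
Only a few cuts are settled in a short interval, and this allows the cuts to share registers.

\begin{lemma}\label{lem:space}
Algorithm \textsc{Cut-Rename}$(m)$ can be implemented, with the guarantees of Lemma~\ref{lem:names}, using $\cO(m\log^2m)$ registers of $\cO(m\log^2m)$ bits each.
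\end{lemma}

\begin{proof}
The $\lg m$ intervals that contain $1$ keep separate registers for each cut, which makes $\cO(m\log^2m)$ registers.
When $p$ reaches any other interval $u$ in $\textsc{Settle}_\tau$, holding $x$, it computes the \emph{label}
\[
(\tau\bmod3,\ \lfloor2x(u)\rfloor,\ \iota),
\]
where $\iota=1$ if $x(p)\ge\frac12$ and $\iota=0$ otherwise.
Each round for $u$ has three registers per label instead of three per cut.
Process $p$ writes to a register of its own label and tags the vector with~$\tau$.
It reads the registers of the at most six labels that have the same first entry and a second entry within $1$ of its own, and ignores vectors with other tags.

Different cuts never write under the same label.
Indeed, suppose that $p$ holding $x\in Q_\tau$ and $q$ holding $x'\in Q_{\tau'}$ compute the same label for $u$, where $\tau<\tau'$.
Then $\tau'\ge\tau+3$ and $x\le x'$.
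If $\iota=0$, then $x(p)<\frac12$, while $\tau'\ge(f_p-2)+3$ gives $x'(p)=1$ by~\eqref{eq:window}.
If $\iota=1$, then $x'(q)\ge\frac12$, while $\tau\le(f_q+1)-3$ gives $x(q)=0$.
Either way $x'(u)\ge x(u)+\frac12$, so the second entries of the labels differ, a contradiction.

The callers for one cut read each other's registers.
If $u$ is disjoint from $[1,\sigma_\tau]$, then they all have $x(u)=0$.
Otherwise the parent of $u$ lies in $[1,\sigma_\tau]$.
By induction from longer intervals to shorter ones, their values $x(u)$ belong to the set $I_u$ of diameter less than~$\frac12$, so the second entries of their labels differ by at most~$1$.
Thus Lemma~\ref{lem:avg} applies as before, and the proof of Lemma~\ref{lem:settle} is unchanged.

An interval $u$ has $\cO(|u|)$ labels and $\cO(\log m)$ rounds, which sums to $\cO(m\log^2m)$ registers.
A chain of dependent rounds has length $\cO(\log^2m)$, and a round adds at most one binary digit to a coordinate.
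This bounds the size of a register.
\end{proof}

\paragraph{Renaming when both $k$ and $N$ are known.}

We run \textsc{Lane-Rename}$(k,N)$ and then \textsc{Cut-Rename}$(m)$, where $m$ is the least power of $2$ that is at least $2^{50}k$.

\begin{theorem}\label{thm:exact}
For $2\le k\le N$, there is a wait-free $(k,N)$-renaming algorithm with $M=2k-1$ that takes $\cO(\log N+\log^2k)$ local steps and uses $\cO(k\log\frac Nk+k\log^2k)$ registers of $\cO(k\log^2k)$ bits.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:lane}, \ref{lem:names} and~\ref{lem:space}.
\end{proof}

\paragraph{Renaming when only $N$ is known.}

Let $k_i=\min\{n,2^{2^i}\}$ for $0\le i\le I$, where $I$ is the least index with $k_I=n$.
A process first executes stage $I$, which is \textsc{Lane-Rename}$(n,N)$.
It continues with stages $i=I-1,\ldots,0$, and stops if one of them aborts.
Stage $i$ is \textsc{Lane-Rename}$(k_i,2^{50}k_{i+1})$, called with the name from stage $i+1$.
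If the last successful stage is $i$ and it returns $x$, then the process enters \textsc{Cut-Rename} with the name $x+2^{50}\sum_{j<i}k_j$.

\begin{theorem}\label{thm:range}
There is a wait-free $N$-renaming algorithm that, for any number $k\le n$ of participants, assigns names in $[2k-1]$ in $\cO(\log N+\log^2k)$ local steps.
It uses $\cO(n\log\frac Nn+n\log^2n)$ registers of $\cO(n\log^2n)$ bits.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lane}, stage $I$ never aborts and the names passed to \textsc{Cut-Rename} are distinct.
A name from stage $i$ is $\cO(k_i)$, so $m=\cO(n)$ suffices.
If $i>0$ is the last successful stage of a process, then stage $i-1$ aborted, so $k>k_{i-1}$ and $k_i<k^2$.
Hence $\mu=\cO(k^2)$.
The stages take $\cO(\log N+\sum_i\log k_i)=\cO(\log N)$ steps and use $\cO(n\log\frac Nn+n\log n)$ registers.
Lemmas~\ref{lem:names} and~\ref{lem:space} complete the proof.
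\end{proof}

\paragraph{Adaptive renaming.}

The grid of Moir and Anderson~\cite{MA}, with its cells numbered by diagonals~\cite{AF}, is an adaptive algorithm.
It assigns names in $[\frac{k(k+1)}2]$ in $\cO(k)$ steps and uses $\cO(n^2)$ registers.

\begin{corollary}\label{cor:adaptive}
There is a wait-free adaptive renaming algorithm with $M=2k-1$ that takes $\cO(k)$ local steps and uses $\cO(n^2)$ registers.
\end{corollary}

\begin{proof}
A process obtains a name $x\le k^2$ from the grid.
For $j=1,2,\ldots$, it calls \textsc{Lane-Rename}$(2^j,4^j)$ with $x$ whenever $x\le4^j$, until some call returns a name.
This happens by $j=\max\{1,\lceil\lg k\rceil\}$.
We give these instances consecutive disjoint ranges, so the resulting names are distinct and are $\cO(k)$.
The process then runs \textsc{Cut-Rename} with $m=\cO(n)$.
The work after the grid takes $\cO(\log^2(k+1))$ steps and $\cO(n\log^2n)$ registers.
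\end{proof}

The $\Omega(k)$ lower bounds of~\cite{CK,AACGG} show that this step bound is optimal for unbounded original names.

\section{A Lower Bound on Local Steps}

The lower bound of~\cite{CK} is $1+\min\{k-2,\lfloor\log_{2r}\frac N{M+k-1}\rfloor\}$.
It is a constant when $N$ is polynomial in $k$ and $r\ge k$.
The next bound does not depend on the number or the size of the registers.

\begin{theorem}\label{thm:lower}
If $k\ge2$ and $M<N$, then every deterministic wait-free $(k,N)$-renaming algorithm with range $[M]$ has an execution in which some process takes at least $\lfloor\lg k\rfloor$ steps.
\end{theorem}

\begin{proof}
Suppose that $T$ steps always suffice, where $2^{T+1}\le k$.
Run the code for $M+1$ different original names together, for $T$ rounds.
In each round, every process that has not halted takes one step.
This run may have too many participants, so we extract legal executions from it.

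Call a set of steps \emph{closed} if it contains, with each step, the earlier steps of the same process, and with each read, the write whose value this read returns, if there is one.
The steps of a closed set, in their original order, form an execution in which all reads return the same values as in the run.
The \emph{past} of a process after round $t$ is the least closed set containing its steps up to that round.

This past involves at most $2^t$ processes, counting the process itself.
Indeed, a write brings in no new process.
A read in round $t$ brings in one write, made in round $t$ or earlier, together with at most the past of its writer after round $t-1$.

By induction on the rounds, each process is always in a state that occurs in an execution with at most $k$ participants.
So the run is well defined, and after round $T$ every process has selected a name in $[M]$.
Two of them have the same name.
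The union of their pasts is closed and involves at most $2^{T+1}\le k$ processes.
It is a legal execution in which these two processes select the same name, a contradiction.
Hence $2^{T+1}>k$, which means $T\ge\lfloor\lg k\rfloor$.
\end{proof}

\begin{corollary}
Fix $\varepsilon>0$ and $\gamma>1$.
If $(2+\varepsilon)k\le M<N\le k^\gamma$, then the local step complexity of deterministic wait-free $(k,N)$-renaming with range $[M]$ is $\Theta(\log k)$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

For $M=2k-1<N\le k^\gamma$, our bounds are $\Omega(\log k)$ and $\cO(\log^2k)$.
We leave open which is closer to the truth, and whether the upper bound can be attained with registers of polylogarithmic size.
We also do not determine the exact dependence on $N$ when $N$ is superpolynomial in~$k$.

\begin{thebibliography}{99}\small

\bibitem{ADT} Y.~Afek, D.~Dauber, and D.~Touitou. Wait-free made fast. In \emph{Proc. STOC}, 1995.

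\bibitem{AM} Y.~Afek and M.~Merritt. Fast, wait-free $(2k-1)$-renaming. In \emph{Proc. PODC}, 1999.

\bibitem{AACGG} D.~Alistarh, J.~Aspnes, K.~Censor-Hillel, S.~Gilbert, and R.~Guerraoui. Tight bounds for asynchronous renaming. \emph{J. ACM}, 61(3), 2014.

\bibitem{ALM} S.~Arora, F.~T. Leighton, and B.~M. Maggs. On-line algorithms for path selection in a nonblocking network. \emph{SIAM J. Comput.}, 25(3), 1996.

\bibitem{Aspnes} J.~Aspnes. Slightly smaller splitter networks. arXiv:1011.3170, 2010.

\bibitem{AAC} J.~Aspnes, H.~Attiya, and K.~Censor-Hillel. Polylogarithmic concurrent data structures from monotone circuits. \emph{J. ACM}, 59(1), 2012.

\bibitem{ABDPR} H.~Attiya, A.~Bar-Noy, D.~Dolev, D.~Peleg, and R.~Reischuk. Renaming in an asynchronous environment. \emph{J. ACM}, 37(3), 1990.

\bibitem{ACHP} H.~Attiya, A.~Casta\~neda, M.~Herlihy, and A.~Paz. Bounds on the step and namespace complexity of renaming. \emph{SIAM J. Comput.}, 48(1), 2019.

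\bibitem{AF} H.~Attiya and A.~Fouren. Adaptive and efficient algorithms for lattice agreement and renaming. \emph{SIAM J. Comput.}, 31(2), 2001.

\bibitem{ALS} H.~Attiya, N.~Lynch, and N.~Shavit. Are wait-free algorithms fast? \emph{J. ACM}, 41(4), 1994.

\bibitem{BG} E.~Borowsky and E.~Gafni. Immediate atomic snapshots and fast renaming. In \emph{Proc. PODC}, 1993.

\bibitem{CRVW} M.~Capalbo, O.~Reingold, S.~Vadhan, and A.~Wigderson. Randomness conductors and constant-degree lossless expanders. In \emph{Proc. STOC}, 2002.

\bibitem{CR10} A.~Casta\~neda and S.~Rajsbaum. New combinatorial topology bounds for renaming: the lower bound. \emph{Distributed Computing}, 22, 2010.

\bibitem{CR12} A.~Casta\~neda and S.~Rajsbaum. New combinatorial topology bounds for renaming: the upper bound. \emph{J. ACM}, 59(1), 2012.

\bibitem{CK} B.~S. Chlebus and D.~R. Kowalski. Asynchronous exclusive selection. arXiv:1512.09314. Preliminary version in \emph{Proc. PODC}, 2008.

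\bibitem{HHW} M.~Helmi, L.~Higham, and P.~Woelfel. Space bounds for adaptive renaming. In \emph{Proc. DISC}, 2014. arXiv:1603.04067.

\bibitem{HS} M.~Herlihy and N.~Shavit. The topological structure of asynchronous computability. \emph{J. ACM}, 46(6), 1999.

\bibitem{J98} P.~Jayanti. A time complexity lower bound for randomized implementations of some shared objects. In \emph{Proc. PODC}, 1998.

\bibitem{J02} P.~Jayanti. $f$-arrays: implementation and applications. In \emph{Proc. PODC}, 2002.

\bibitem{MA} M.~Moir and J.~H. Anderson. Wait-free algorithms for fast, long-lived renaming. \emph{Sci. Comput. Program.}, 25(1), 1995.

\bibitem{Okun} M.~Okun. Strong order-preserving renaming in the synchronous message passing model. \emph{Theoret. Comput. Sci.}, 411, 2010.

\bibitem{Schenk} E.~Schenk. Faster approximate agreement with multi-writer registers. In \emph{Proc. FOCS}, 1995.

\bibitem{Wei} Y.~Wei, N.~Ben-David, G.~E. Blelloch, P.~Fatourou, E.~Ruppert, and Y.~Sun. Constant-time snapshots with applications to concurrent data structures. In \emph{Proc. PPoPP}, 2021.

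\end{thebibliography}

\end{document}
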